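\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\SUBS}{\mathrm{SUBS}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\NL}{\mathbf{NL}}
\newcommand{\PT}{\mathbf{P}}
\newcommand{\coNP}{\mathbf{coNP}}
\newcommand{\EXP}{\mathbf{EXPTIME}}
\newcommand{\cl}[1]{\mathsf{#1}}
\newcommand{\red}{\leq^{\log}_{\mathrm m}}
\newcommand{\sq}{\sqsubseteq}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\Acc}{\mathit{Acc}}

\title{A Short Proof of the Complexity Classification\\ of $\ALC$ Subsumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meier classified the complexity of subsumption with respect to general TBoxes
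in the fragments of $\ALC$ given by a fixed finite set of Boolean operators and
a set of quantifiers, with no bound on the number of roles. We give a short
proof that uses only textbook complexity theory. Its main step is that the
constants $\top$ and $\bot$ can be eliminated in every fragment. The proof also
gives matching bounds where the original classification had none. In
particular, subsumption with both quantifiers is $\EXP$-complete even without
any Boolean operator or constant.
\end{abstract}

\section{Introduction}

Subsumption is the basic inference problem of description logic: given a set of
axioms and concepts $C$ and $D$, is $C$ contained in $D$ in every model of the
axioms? Its complexity depends strongly on the available constructors. It is in
$\PT$ for $\mathcal{EL}$, which has conjunction and existential restrictions
\cite{Bra04}. It is $\EXP$-complete for $\mathcal{FL}_0$, which has conjunction
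and universal restrictions \cite{BBL05,Hof05}.

Meier \cite{Mei12} studied all fragments of $\ALC$ that arise from a finite set
$B$ of Boolean operators and a set $\cQ\subseteq\{\exists,\forall\}$ of
quantifiers; see \cite{BCGM26} for a survey of such classifications. His proof
goes through Post's lattice of clones \cite{Pos41} and imports most bounds from
elsewhere. It uses the two results above, the classification of propositional
implication \cite{BMTV09}, and the classification of TBox satisfiability by
Meier and Schneider \cite{MS11}. The last of these draws in turn on the
hardness of Tarskian set constraints \cite{GMWK02}.

Many cases of that proof differ only in which constants can be expressed. We
show that this never matters. A counterexample to a subsumption has an element
at which one concept is true and another is false, and this is enough to let
two concept names play the roles of $\top$ and $\bot$. After that, the lower
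bounds turn mainly on whether the axiom $X_1\sqcap X_2\sq Y$ can be simulated.
This axiom gives $\PT$-hardness on its own, $\coNP$-hardness together with its
dual, and $\EXP$-hardness together with $\forall$. A single TBox yields all the
$\EXP$ lower bounds. We need neither Post's classification nor a base
independence lemma, and we assume no result about description logics.

\paragraph{Main results.}
Let $\cl N$ consist of the Boolean functions that depend on at most one
variable, $\cl E$ of the conjunctions of variables and the constants, and
$\cl V$ of the disjunctions of variables and the constants. Put
$\cl I=\cl E\cap\cl V$. For fixed finite $B$, general TBoxes and arbitrarily
many roles, subsumption is complete for the following classes, where the first
applicable column counts.
\[
\begin{array}{c|ccccc}
\cQ & B\subseteq\cl I & B\subseteq\cl N & B\subseteq\cl E & B\subseteq\cl V
    & \text{otherwise}\\\hline
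\emptyset           & \NL  & \NL  & \PT  & \PT  & \coNP\\
\{\forall\}         & \PT  & \EXP & \EXP & \PT  & \EXP\\
\{\exists\}         & \PT  & \EXP & \PT  & \EXP & \EXP\\
\{\exists,\forall\} & \EXP & \EXP & \EXP & \EXP & \EXP
\end{array}
\]
This contains the four main theorems of \cite{Mei12}. It also settles the cases
left open there, of which we know no earlier solution: the clone $\cl L_2$ for
every $\cQ$, the clones $\cl D_1$ and $\cl D_2$ for $\cQ\neq\emptyset$, and the
clone $\cl I_2$ for $\cQ=\{\exists,\forall\}$.

\paragraph{Earlier ideas.}
Replacing $\top$ by a variable goes back to Lewis \cite{Lew79}, and a version
for TBox satisfiability is \cite[Lemma~5]{MS11}. For logics with conjunction
and universal restrictions, $\bot$ is replaced by a concept name in
\cite{BKMTZ21} and \cite[Theorem~5.1]{HMP26}. Our Lemma~\ref{lem:const} does
both at once, for arbitrary $B$ and $\cQ$. This lemma, and the common treatment
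of all $\coNP$-hard cases by Lemmas~\ref{lem:bool}(2) and~\ref{lem:sim}(1,2),
are what we add.

The other ingredients are known in essence, and we prove them in the form we
need. Lemma~\ref{lem:bool}(1) is folklore. Duality and the reductions from
reachability and path systems appear in \cite{Mei12,MS11}, as does the
$\PT$-hardness of the existential fragment without operators.
Lemma~\ref{lem:sim}(3) is a variant of rule NF7 in the proof of
\cite[Lemma~12]{MS11}. The algorithms are Pratt's type elimination \cite{Pra79}
and the canonical model method for $\mathcal{EL}$ \cite{Bra04,BBL05,Hof05}. Our
hard TBox encodes alternating machines cell by cell, as in \cite{KRH06}. It
passes the outcome backwards through universal restrictions, as in the direct
hardness proof for $\mathcal{FL}_0$ by Baader and Th\'eron \cite{BT20}.

\section{Preliminaries}

Hardness always refers to logspace many-one reductions $\red$. The proofs rely
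on the following standard facts.
\begin{enumerate}
\item[(F1)] Reachability in directed graphs is $\NL$-hard. Unsatisfiability is
in $\NL$ for 2-CNF formulas and is $\coNP$-hard for 3-CNF formulas
\cite{Pap94}.
\item[(F2)] A \emph{path system} has finitely many nodes, some of them sources,
and a set of rules $(u,v,w)$. The \emph{derivable} nodes form the least set
that contains the sources and contains $w$ whenever it contains $u$ and $v$ for
a rule $(u,v,w)$. Deciding whether a given node is derivable is $\PT$-hard
\cite{Coo74}.
\item[(F3)] Every language in $\EXP$ is accepted by an alternating Turing
machine in polynomial space \cite{CKS81}.
\end{enumerate}

\paragraph{Post's Lattice.}
We identify $\bot,\top$ with $0,1$. Throughout, $B$ is a fixed finite set of
Boolean functions and $B^+=B\cup\{\top,\bot\}$. The \emph{clone} $[B]$ consists
of the functions defined by terms over $B$. The \emph{dual} of $f$ is
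$f^d(x_1,\dots,x_n)=\neg f(\neg x_1,\dots,\neg x_n)$. The sets
$\cl N,\cl E,\cl V$ are clones, any two of them intersect in $\cl I$, and
duality exchanges $\cl E$ and $\cl V$. The next lemma is all that we need about
the lattice.

Call a binary function $h$ a \emph{weak conjunction} if $h(1,1)=1$ and
$h(0,1)=h(1,0)=0$. Dually, call $g$ a \emph{weak disjunction} if $g(0,0)=0$ and
$g(0,1)=g(1,0)=1$. Thus $h\in\{\land,\leftrightarrow\}$ and
$g\in\{\lor,\oplus\}$.

\begin{lemma}\label{lem:bool}\leavevmode
\begin{enumerate}
\item By substitution of constants and variables, a non-monotone function
yields $\neg$, a monotone function outside $\cl E$ yields $\lor$, and a
monotone function outside $\cl V$ yields $\land$.
\item If $B$ is contained in none of $\cl N,\cl E,\cl V$, then $[B^+]$ contains
a weak conjunction and a weak disjunction.
\end{enumerate}
\end{lemma}

\begin{proof}
1. A non-monotone function decreases along some edge of the cube, and fixing
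the other variables gives $\neg$. A monotone function outside $\cl E$ has two
distinct minimal sets $U_1,U_2$ of variables that make it true. Substituting
$1$ on $U_1\cap U_2$, $x$ on $U_1\setminus U_2$, $y$ on $U_2\setminus U_1$ and
$0$ elsewhere gives $x\lor y$. The third claim is dual.

2. If all functions in $B$ are monotone, apply~(1). Otherwise $\neg\in[B^+]$.
Take $f\in B\setminus\cl N$, let $e_i$ be the $i$th unit vector, and put
$Z_i=\{a\mid f(a\oplus e_i)\neq f(a)\}$. Suppose that the $Z_i$ are pairwise
disjoint. If $a\in Z_i$ and $j\neq i$, then neither $a$ nor $a\oplus e_i$ lies
in $Z_j$, and hence $a\oplus e_j\in Z_i$. Also $a\oplus e_i\in Z_i$. So a
nonempty $Z_i$ is the whole cube, and at most one $Z_i$ is nonempty. This
contradicts $f\notin\cl N$.

Hence there is $a\in Z_i\cap Z_j$ with $i\neq j$. Then
$g(x,y)=f(a\oplus xe_i\oplus ye_j)\oplus f(a)$ is a weak disjunction and $g^d$
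is a weak conjunction. Both are built from $f$, $\neg$ and constants.
\end{proof}

\paragraph{Description Logic.}
There are infinitely many concept names $A$ and roles $R$. \emph{Concepts} are
given by
\[
X::=A\mid f(X,\dots,X)\mid\exists R.X\mid\forall R.X ,
\]
where $f$ is a Boolean function. We write $\sqcap,\sqcup$ for $\land,\lor$. An
\emph{interpretation} $\cI$ has a nonempty domain $\Delta^\cI$, subsets $A^\cI$
of it and binary relations $R^\cI$ on it. Boolean functions are evaluated
pointwise. An element is in $(\exists R.X)^\cI$ if some $R$-successor of it is
in $X^\cI$, and in $(\forall R.X)^\cI$ if all its $R$-successors are.

A \emph{TBox} $\cT$ is a finite set of \emph{axioms} $X\sq Y$. A \emph{model}
of $\cT$ satisfies $X^\cI\subseteq Y^\cI$ for each of them. A
\emph{countermodel} of an instance $(\cT,C,D)$ is a model of $\cT$ with an
element in $C^\cI\setminus D^\cI$, called a \emph{witness}. The instance is
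\emph{positive} if it has no countermodel. The problem $\SUBS_\cQ(B)$ asks
whether an instance with operators from $B$ and quantifiers from $\cQ$ is
positive. We write $\Sub$ for the set of all subconcepts of the instance at
hand, including $C$, $D$ and both sides of each axiom.

\section{Interreducibilities}

The first lemma lets us exchange the two quantifiers. Put $\exists^d=\forall$
and $\forall^d=\exists$, and dualize sets elementwise.

\begin{lemma}\label{lem:dual}
$\SUBS_\cQ(B)\red\SUBS_{\cQ^d}(B^d)$.
\end{lemma}

\begin{proof}
Obtain $X^d$ from $X$ by dualizing all operators and quantifiers, and $\cJ$
from $\cI$ by complementing all concept names. By induction,
$(X^d)^\cJ=\Delta^\cI\setminus X^\cI$. So $\cI$ is a countermodel of
$(\cT,C,D)$ if and only if $\cJ$ is a countermodel of
$(\{Y^d\sq X^d\mid X\sq Y\in\cT\},D^d,C^d)$.
\end{proof}

The second lemma is the main step. It makes no assumption on $B$ or $\cQ$.

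\begin{lemma}\label{lem:const}
$\SUBS_\cQ(B^+)\red\SUBS_\cQ(B)$.
\end{lemma}

\begin{proof}
Given $(\cT,C,D)$, take fresh concept names $T,F$. Let $X^*$ be $X$ with
$\top,\bot$ replaced by $T,F$. The TBox $\cT^*$ consists of $X^*\sq Y^*$ for
each axiom $X\sq Y$ of $\cT$, together with
\begin{align}
&F\sq X^*,\quad X^*\sq T &&\text{for all }X\in\Sub,\label{eq:between}\\
&\exists R.F\sq F &&\text{for all roles $R$ of the instance, if }
   \exists\in\cQ,\label{eq:F}\\
&T\sq\forall R.T &&\text{for all roles $R$ of the instance, if }
   \forall\in\cQ.\label{eq:T}
\end{align}
The instance $(\cT^*,C^*,D^*)$ is computable in logarithmic space. A
countermodel $\cI$ of $(\cT,C,D)$ becomes one of $(\cT^*,C^*,D^*)$ on setting
$T^\cI=\Delta^\cI$ and $F^\cI=\emptyset$.

Conversely, let $\cI$ be a countermodel of $(\cT^*,C^*,D^*)$. By
\eqref{eq:between}, its witness lies in $W=T^\cI\setminus F^\cI$. Let $\cJ$ be
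the restriction of $\cI$ to $W$. It suffices to show that
\[
X^\cJ=(X^*)^\cI\cap W\qquad\text{for all }X\in\Sub,
\]
since then $\cJ$ is a countermodel of $(\cT,C,D)$. We use induction on $X$. The
claim is clear for concept names, holds for $\top$ and $\bot$ by the choice of
$W$, and is preserved by Boolean operators. For the quantifiers, let $x\in W$
and $(x,y)\in R^\cI$. We must check that $y\in W$ whenever $y$ makes
$\exists R.Y^*$ true or $\forall R.Y^*$ false at $x$.
\begin{itemize}
\item Let $X=\exists R.Y$ and $y\in(Y^*)^\cI$. Then $y\in T^\cI$ by
\eqref{eq:between}, and $y\notin F^\cI$ by \eqref{eq:F}.
\item Let $X=\forall R.Y$ and $y\notin(Y^*)^\cI$. Then $y\notin F^\cI$ by
\eqref{eq:between}, and $y\in T^\cI$ by \eqref{eq:T}.\qedhere
\end{itemize}
\end{proof}

In each hardness proof below, all concepts have a bounded number of symbols. We
may therefore use any fixed functions from $[B^+]$: writing them out as terms
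over $B^+$ costs a constant factor, and Lemma~\ref{lem:const} then removes the
constants.

A TBox \emph{simulates} an axiom if it implies the axiom, and every
interpretation satisfying the axiom becomes a model of the TBox once the fresh
symbols are suitably interpreted. Replacing axioms by TBoxes that simulate
them, each with its own fresh symbols, does not change whether an instance is
positive.

\begin{lemma}\label{lem:sim}
Let $X_1,X_2,Y$ be concepts, $A_1,A_2$ fresh concept names and $S$ a fresh
role. Let $h$ be a weak conjunction and $g$ a weak disjunction.
\begin{enumerate}
\item $\{X_1\sq A_1,\ X_2\sq A_2,\ h(A_1,A_2)\sq Y\}$ simulates
$X_1\sqcap X_2\sq Y$.
\item $\{A_1\sq X_1,\ A_2\sq X_2,\ Y\sq g(A_1,A_2)\}$ simulates
$Y\sq X_1\sqcup X_2$.
\item $\{X_1\sq\exists S.\top,\ X_2\sq\forall S.Y,\ \exists S.Y\sq Y\}$
simulates $X_1\sqcap X_2\sq Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
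1. The axiom follows because $h(1,1)=1$. Conversely, assume the axiom. Put the
elements of $Y$ into both $A_1$ and $A_2$. Any other element lies outside some
$X_i$. Put it into $A_{3-i}$ only, so that $h(A_1,A_2)$ is false there.

2. This is (1) for $h=g^d$ with all sets complemented.

3. An element of $X_1\sqcap X_2$ has an $S$-successor, which lies in $Y$. So
the element itself lies in $Y$. Conversely, if the axiom holds in $\cI$, put
$S^\cI=\{(x,x)\mid x\in X_1^\cI\}$.
\end{proof}

\section{Main Results}

We give the two algorithms first and then treat the four quantifier sets in
turn.

\begin{lemma}\label{lem:upper}\leavevmode
\begin{enumerate}
\item $\SUBS_\cQ(B)\in\EXP$ for all $\cQ$ and $B$.
\item $\SUBS_\exists(B)\in\PT$ if $B\subseteq\cl E$, and
$\SUBS_\forall(B)\in\PT$ if $B\subseteq\cl V$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. A \emph{type} is a map $t\colon\Sub\to\{0,1\}$ that respects the Boolean
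operators and has $t(X)\le t(Y)$ for each axiom $X\sq Y$. Write $t\to_R u$ if
$u(Y)\le t(\exists R.Y)$ for all $\exists R.Y\in\Sub$ and
$t(\forall R.Y)\le u(Y)$ for all $\forall R.Y\in\Sub$. Starting from all types,
repeatedly delete a type $t$ if
\begin{itemize}
\item $t(\exists R.Y)=1$, but no remaining $u$ with $t\to_R u$ has $u(Y)=1$, or
\item $t(\forall R.Y)=0$, but no remaining $u$ with $t\to_R u$ has $u(Y)=0$.
\end{itemize}
This takes exponential time, and the types realized in a model of $\cT$ are
never deleted. On the surviving types put $R^\cI={\to_R}$ and
$A^\cI=\{t\mid t(A)=1\}$. Induction gives $X^\cI=\{t\mid t(X)=1\}$ for all
$X\in\Sub$. So there is a countermodel if and only if some surviving type has
$t(C)=1$ and $t(D)=0$.

2. By Lemma~\ref{lem:dual} it suffices to prove the first claim. Rewrite each
operator as a constant or as the conjunction of its relevant arguments, which
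duplicates no subconcept. Then remove the constants by Lemma~\ref{lem:const},
so that only $\sqcap$ and $\exists$ remain. Let $\preceq$ be the least
reflexive and transitive relation on $\Sub$ such that, for concepts in $\Sub$,
\begin{itemize}
\item $X\preceq Y$ if $X\sq Y$ is an axiom;
\item $X\preceq Y\sqcap Z$ if and only if $X\preceq Y$ and $X\preceq Z$;
\item $\exists R.X\preceq\exists R.Y$ if $X\preceq Y$.
\end{itemize}
Saturation computes $\preceq$ in polynomial time. The rules are valid for
inclusion in any model of $\cT$, so the instance is positive if $C\preceq D$.

For the converse, define $\cI$ on the domain $\Sub$ by
$A^\cI=\{X\mid X\preceq A\}$ and $R^\cI=\{(X,Z)\mid X\preceq\exists R.Z\}$. We
claim that $Y^\cI=\{X\mid X\preceq Y\}$ for all $Y\in\Sub$. In the induction,
only $\exists R.Y$ needs an argument. If $X\preceq\exists R.Y$, then $Y$ is an
$R$-successor of $X$ that lies in $Y^\cI$. If $X$ has an $R$-successor
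$Z\in Y^\cI$, then $Z\preceq Y$, so $X\preceq\exists R.Z\preceq\exists R.Y$.
The claim and transitivity show that $\cI$ is a model of $\cT$. If
$C\not\preceq D$, then the element $C$ is a witness.
\end{proof}

\begin{theorem}[No quantifiers]\label{thm:none}
Let $B$ be a finite set of Boolean functions.
\begin{enumerate}
\item If $B$ is contained in none of $\cl N,\cl E,\cl V$, then
$\SUBS_\emptyset(B)$ is $\coNP$-complete.
\item If $B$ is contained in $\cl E$ or in $\cl V$, but not in $\cl I$, then
$\SUBS_\emptyset(B)$ is $\PT$-complete.
\item If $B\subseteq\cl N$, then $\SUBS_\emptyset(B)$ is $\NL$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
Without quantifiers, a countermodel can be restricted to its witness. So an
instance is positive if and only if the propositional formula
$\Phi=C\land\neg D\land\bigwedge_{X\sq Y\in\cT}(X\to Y)$ is unsatisfiable.

1. Membership in $\coNP$ follows. For hardness, take a 3-CNF formula $\varphi$.
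For each variable $x$ and each clause $k=\ell_1\lor\ell_2\lor\ell_3$, let $\cT$
contain
\[
A_x\sqcap A_{\neg x}\sq\bot,\qquad
\top\sq A_{\ell_1}\sqcup K_k,\qquad
K_k\sq A_{\ell_2}\sqcup A_{\ell_3}.
\]
An element of a model selects a consistent set of literals that meets every
clause, and a satisfying assignment gives a one-element model. So
$(\cT,\top,\bot)$ is positive if and only if $\varphi$ is unsatisfiable. By
Lemmas~\ref{lem:bool}(2) and~\ref{lem:sim}(1,2), these axioms can be simulated
with functions from $[B^+]$.

2. Membership follows from Lemma~\ref{lem:upper}(2). For hardness we may assume
$B\subseteq\cl E$ by Lemma~\ref{lem:dual}. Then $\land\in[B^+]$ by
Lemma~\ref{lem:bool}(1). Given a path system, let $\cT$ contain $\top\sq A_s$
for each source $s$ and $A_u\sqcap A_v\sq A_w$ for each rule $(u,v,w)$. If $z$
is derivable, then by induction $A_z$ holds everywhere in every model. On the
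other hand, $\cT$ has a one-element model in which $A_z$ holds exactly for the
derivable $z$. So $(\cT,\top,A_z)$ is positive if and only if $z$ is derivable.

3. Every concept is equivalent to a literal or a constant. This is found in
logarithmic space by following the relevant argument of each operator and
counting negations modulo~2. Thus $\Phi$ becomes a 2-CNF formula, and (F1)
gives membership. For hardness, let $\cT$ contain $A_u\sq A_v$ for each edge
$(u,v)$ of a directed graph. If $z$ is reachable from $s$, then $(\cT,A_s,A_z)$
is positive. Otherwise we satisfy $\Phi$ by making $A_v$ true exactly for the
nodes $v$ reachable from $s$.
\end{proof}

The next proof contains the only machine simulation that we need.

\begin{theorem}[Universal quantifier only]\label{thm:all}
Let $B$ be a finite set of Boolean functions.
\begin{enumerate}
\item If $B\not\subseteq\cl V$, then $\SUBS_\forall(B)$ is $\EXP$-complete.
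\item If $B\subseteq\cl V$, then $\SUBS_\forall(B)$ is $\PT$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Membership is Lemma~\ref{lem:upper}(1). For hardness, fix a language in
$\EXP$ and, by (F3), a one-tape alternating machine $M$ that accepts it in
polynomial space. We may assume that $M$ has two transition functions, so that
each configuration $c$ has successors $s_0(c)$ and $s_1(c)$, and that halting
configurations repeat themselves. The \emph{accepted} configurations form the
least set that contains $c$ whenever
\begin{enumerate}
\item[(a)] the state of $c$ is accepting, or
\item[(b)] the state of $c$ is existential and some $s_j(c)$ is accepted, or
\item[(c)] both $s_0(c)$ and $s_1(c)$ are accepted.
\end{enumerate}
Clause (c) need not mention universal states, since it adds nothing for the
other states.

On input $w$, write configurations as words $c_1\dots c_m$ of polynomial
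length, whose first and last cells are never visited. The alphabet $\Gamma$
consists of the tape symbols and the pairs of a state and a tape symbol. There
are fixed maps $\tau_0,\tau_1\colon\Gamma^3\to\Gamma$ with
$s_j(c)_i=\tau_j(c_{i-1},c_i,c_{i+1})$, where indices are taken modulo $m$. Let
$c^0$ be the initial configuration. For all $1\le i\le m$, $j\in\{0,1\}$ and
$a,b,e\in\Gamma$, the TBox $\cT_w$ contains
\begin{align}
\Init&\sq A_{i,c^0_i},\label{eq:init}\\
A_{i-1,a}\sqcap A_{i,b}&\sq K_{i,a,b},\label{eq:pair}\\
K_{i,a,b}\sqcap A_{i+1,e}&\sq\forall R_j.A_{i,\tau_j(a,b,e)},\label{eq:step}\\
A_{i,a}&\sq\Acc\qquad\text{if $a$ contains an accepting state},\label{eq:a}\\
A_{i,a}\sqcap\forall R_j.\Acc&\sq\Acc\qquad
   \text{if $a$ contains an existential state},\label{eq:b}\\
\forall R_0.\Acc\sqcap\forall R_1.\Acc&\sq\Acc.\label{eq:c}
\end{align}
It is computable in logarithmic space. We claim that $(\cT_w,\Init,\Acc)$ is
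positive if and only if $c^0$ is accepted.

In a model of $\cT_w$, say that an element \emph{carries} $c$ if it lies in
$A_{i,c_i}$ for all $i$. By \eqref{eq:pair} and \eqref{eq:step}, all its
$R_j$-successors then carry $s_j(c)$. Induction along (a)--(c), using
\eqref{eq:a}--\eqref{eq:c} respectively, shows that every element carrying an
accepted configuration lies in $\Acc$. By \eqref{eq:init}, every element of
$\Init$ carries $c^0$. So the instance is positive if $c^0$ is accepted.

For the converse, take as domain the configurations reachable from $c^0$.
Interpret $R_j$ as the graph of $s_j$, $A_{i,a}$ as $\{c\mid c_i=a\}$, and
$K_{i,a,b}$ as $A_{i-1,a}\sqcap A_{i,b}$. Interpret $\Init$ as $\{c^0\}$ and
$\Acc$ as the set of accepted configurations in the domain. This is a model of
$\cT_w$, and $c^0$ is a witness if it is not accepted. The claim follows.

By Lemma~\ref{lem:bool}(1), $[B^+]$ contains $\land$ or $\neg$. In the first
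case we are done. In the second, note that conjunction occurs in $\cT_w$ only
in axioms of the form $X_1\sqcap X_2\sq Y$. Replace these by
Lemma~\ref{lem:sim}(3), and write $\exists S.X$ as $\neg\forall S.\neg X$.

2. By Lemma~\ref{lem:dual} this is equivalent to Theorem~\ref{thm:ex}(2), which
we prove directly below.
\end{proof}

\begin{theorem}[Existential quantifier only]\label{thm:ex}
Let $B$ be a finite set of Boolean functions.
\begin{enumerate}
\item If $B\not\subseteq\cl E$, then $\SUBS_\exists(B)$ is $\EXP$-complete.
\item If $B\subseteq\cl E$, then $\SUBS_\exists(B)$ is $\PT$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Apply Lemma~\ref{lem:dual} to Theorem~\ref{thm:all}(1).

2. Membership is Lemma~\ref{lem:upper}(2). For hardness, use the reduction of
Theorem~\ref{thm:none}(2), but translate a rule $r=(u,v,w)$ into
\[
A_u\sq\exists R_r.\top,\qquad\exists R_r.A_v\sq A_w .
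\]
If $A_u$ and $A_v$ hold everywhere, then so does $A_w$, as before. The
one-element model remains a model if $R_r$ is a loop when $u$ is derivable and
is empty otherwise.
\end{proof}

\begin{theorem}[Both quantifiers]\label{thm:both}
$\SUBS_{\exists\forall}(B)$ is $\EXP$-complete for every finite set $B$ of
Boolean functions, including $B=\emptyset$.
\end{theorem}

\begin{proof}
Membership is Lemma~\ref{lem:upper}(1). For hardness, remove the conjunctions
from $(\cT_w,\Init,\Acc)$ by Lemma~\ref{lem:sim}(3), and then remove $\top$ by
Lemma~\ref{lem:const}.
\end{proof}

\section{Conclusion and Discussion}

The theorems of \cite[Section~4]{Mei12} are stated in terms of clones contained
in $[B]$. To read them off from Theorems~\ref{thm:none}--\ref{thm:both}, it is
enough to locate the generators of those clones.
\[
\begin{array}{l|l|l}
\text{clones}&\text{generators}&\text{lie outside}\\\hline
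\cl E_2 & x\land y & \cl N\cup\cl V\\
\cl V_2 & x\lor y & \cl N\cup\cl E\\
\cl N_2 & \neg x & \cl E\cup\cl V\\
\cl S_{00},\ \cl S_{10},\ \cl D_2
  & x\lor(y\land z),\ \ x\land(y\lor z),\ \ \mathrm{maj}(x,y,z)
  & \cl N\cup\cl E\cup\cl V\\
\cl L_0,\ \cl L_1,\ \cl L_2,\ \cl L_3
  & x\oplus y,\ \ x\leftrightarrow y,\ \ x\oplus y\oplus z,\ \
    x\oplus y\oplus z\oplus1
  & \cl N\cup\cl E\cup\cl V
\end{array}
\]
Every completeness result stated there follows. The remaining statements of
\cite{Mei12} give hardness for $\oplus\mathbf L$, $\PT$ or $\coNP$ without a
matching upper bound. They concern $\cl L_2$, the clones
$\cl D_2\subseteq\cl D_1$, and the clone $\cl I_2$ of projections. We have
shown that $\cl L_2$ without quantifiers is $\coNP$-complete and that all the
other open cases are $\EXP$-complete. Since
$\oplus\mathbf L\subseteq\PT\subseteq\coNP\subseteq\EXP$, those statements
follow too. As $\PT\neq\EXP$, Theorem~\ref{thm:both} also answers Meier's
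question whether the fragment $\cl I_2$ with both quantifiers has a polynomial
time algorithm: it has none.

Lemma~\ref{lem:const} explains why subsumption has a simpler classification
than satisfiability. A witness for satisfiability supplies a true concept but
no false one, and satisfiability is indeed trivial when all operators map
$(1,\dots,1)$ to $1$ \cite[Theorem~8]{MS11}. A witness against subsumption
supplies both.

As in \cite{Mei12}, the number of roles is unbounded. Lemma~\ref{lem:const}
introduces no roles, but Lemma~\ref{lem:sim}(3) and the proof of
Theorem~\ref{thm:ex}(2) use a fresh role for each axiom they replace. We have
not classified the fragments with a fixed number of roles.

\end{document}
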